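# A short existence proof for ordinary differential systems with hysteresis and their optimal controls

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 34A12, 34C55, 49J15.

*Key words and phrases.* Peano's theorem, causal operators, Euler polygons, existence of optimal controls.

**Abstract**

We give short proofs of two theorems of Sprekels and Tiba on systems with hysteresis whose data are continuous and of linear growth. The first gives global solutions. The second gives optimal controls when the dynamics is affine in the control, the control set is compact and convex, and the cost is convex and lower semicontinuous in the control and equicontinuous in the state. An example shows that these hypotheses do not ensure the optimality of limits of Euler discretizations.

## 1 Introduction

Rate-independent memory occurs in models of plasticity, friction and magnetism. Its description by hysteresis operators is the subject of the books of Visintin [10] and of Brokate and Sprekels [2]. For the associated control theory, see Brokate [1].

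We consider the system studied by Sprekels and Tiba [7]:

$$z' = f(t,z,y,u)\quad\text{in }[0,T], \tag{1.1}$$

$$z(0)=z_0\in\mathbb R^N, \tag{1.2}$$

$$y=W(g\circ z), \tag{1.3}$$

$$u(t)\in U\quad\text{in }[0,T]. \tag{1.4}$$

The mappings $f$ and $g$ take values in $\mathbb R^N$ and $\mathbb R$, respectively, the operator $W$ acts in $C[0,T]$, and $U\subset\mathbb R^m$. The cost to be minimized is

$$J(u,z,y)=\int_0^T L(y(t),z(t),u(t))\,dt. \tag{1.5}$$

Theorem 2.1 of [7] states that the uncontrolled system has a global solution if the data are continuous and grow at most linearly. Its proof confines Euler polygons to a box, compares their hysteresis outputs with a discrete memory functional, and obtains a local solution. For the continuation it refers to [2]. Theorem 2.2 of [7] then yields optimal controls for control-affine problems with convex cost. It uses Gronwall's lemma, weak* compactness and weak lower semicontinuity, in the manner of Cesari [3] or Trélat [9].

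The first theorem also belongs to the theory of Volterra functional equations, for which see Tonelli [8], Corduneanu [4], and Logemann and Ryan [5]. The shortest other proofs known to us use Schauder's theorem or Tonelli's delayed equations; López Pouso [6] discusses both methods for equations without memory. To reach all of $[0,T]$, both first localize the growth condition in time and then use an integral inequality or an exponential weight. The former also needs a fixed point theorem, and the latter the stepwise solution of an auxiliary equation.

Our proof omits these steps. We keep the polygons, but build each one on the whole interval by adding ramp functions one at a time. The growth condition then applies exactly as it is given, and the finished polygon is a Riemann sum for the integral equation. For the control problem, we fix the limit state first and find the control in a decreasing sequence of convex sets, without any weak topology.

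The ingredients are classical, and we claim only their economical arrangement. The polygon method goes back to Euler, Cauchy and Peano. The factor $1+ch$ below is the usual stability factor of Euler's scheme, and stopped polygons are customary for path-dependent equations. The defect functional $D$ appears in [6] for equations without control, the state is frozen in the cost already in [7], and the least-norm argument is that of the Hilbert space projection theorem.

Section 2 proves both theorems in full, numbered as in [7]. Section 3 shows that a further statement, Theorem 3.3 of [7] on discretization, needs an additional hypothesis.

We write $X=C([0,T];\mathbb R^N)$, and denote by $\|\cdot\|$ and $\|\cdot\|_2$ the supremum norm and the $L^2$ norm on $[0,T]$.

## 2 Existence

Suppose first that no control is present. Let $f:[0,T]\times\mathbb R^N\times\mathbb R\to\mathbb R^N$, $g:\mathbb R^N\to\mathbb R$ and $W:C[0,T]\to C[0,T]$ be continuous, and let $W$ be causal:

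$$v_1=v_2\ \text{ on }[0,t]\quad\Longrightarrow\quad W(v_1)(t)=W(v_2)(t). \tag{2.1}$$

Rate independence, which is also assumed in [7], is not needed.

**Theorem 2.1** *Assume in addition that, for some $\alpha,\beta,\gamma\ge0$ and all arguments,*

$$\|W(v)\|\le\alpha+\beta\|v\|,\qquad |g(z)|\le\alpha+\gamma|z|, \tag{2.2}$$

$$|f(t,z,y)|\le\alpha+\beta|z|+\gamma|y|. \tag{2.3}$$

*Then (1.1)–(1.3) has a solution $z\in C^1([0,T];\mathbb R^N)$.*

**Proof.** Define $F:X\to X$ by $F(z)(t)=f(t,z(t),W(g\circ z)(t))$. This operator is causal. It is continuous, because $W$ is continuous and $f,g$ are uniformly continuous on compact sets. By (2.2) and (2.3), there is $c>0$ such that

$$\|F(z)\|\le c\,(1+\|z\|),\qquad z\in X. \tag{2.4}$$

Fix $n\ge1$ and put $h=T/n$, $t_j=jh$. Let the ramp $r_j(t)$ be the length of $[0,t]\cap[t_j,t_{j+1}]$, and define $p_0,\dots,p_n\in X$ by

$$p_0\equiv z_0,\qquad p_{j+1}=p_j+F(p_j)(t_j)\,r_j. \tag{2.5}$$

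Since $\|r_j\|=h$, inequality (2.4) gives

$$1+\|p_{j+1}\|\le(1+ch)(1+\|p_j\|).$$

As $(1+ch)^n\le e^{cT}$, all the slopes $F(p_j)(t_j)$ of the polygon $\varphi_n:=p_n$ are bounded by $c\,e^{cT}(1+|z_0|)$. By the Arzelà–Ascoli theorem, $\varphi_n\to z$ in $X$ along a subsequence.

The ramps $r_i$ with $i\ge j$ vanish on $[0,t_j]$, so $\varphi_n=p_j$ there. By causality,

$$\varphi_n(t)=z_0+\sum_{j=0}^{n-1}F(\varphi_n)(t_j)\,r_j(t). \tag{2.6}$$

Replacing $F(\varphi_n)$ by $F(z)$ changes this sum by at most $T\|F(\varphi_n)-F(z)\|$, which tends to zero along the subsequence. The new sum is a Riemann sum, of mesh at most $T/n$, for the continuous function $F(z)$ on $[0,t]$. Hence

$$z(t)=z_0+\int_0^tF(z)(s)\,ds,\qquad t\in[0,T].$$

Thus $z$ is of class $C^1$ and solves (1.1)–(1.3). $\square$

**Remark.** Solutions need not be unique. As in [7], we therefore minimize (1.5) over all *admissible triplets* $[u,z,y]$. These are the triplets with $u$ measurable and $z$ Lipschitz that satisfy (1.2), (1.3) and, almost everywhere, (1.1), (1.4).

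We now include the control, keeping the assumptions on $g$ and $W$, including (2.2). Let $U$ be nonempty, compact and convex, and let

$$f(t,z,y,u)=f_1(t,z,y)+f_2(t,z,y)\,u, \tag{2.7}$$

where the vector $f_1$ and the $N\times m$ matrix $f_2$ are continuous and obey bounds of the form (2.3). Let $L:\mathbb R\times\mathbb R^N\times U\to\mathbb R$ be convex and lower semicontinuous in $u$. Assume that, at every point $(y,z)$,

$$\sup_{u\in U}|L(\tilde y,\tilde z,u)-L(y,z,u)|\to0\quad\text{as }(\tilde y,\tilde z)\to(y,z). \tag{2.8}$$

As for any equicontinuous family, (2.8) holds uniformly for $(y,z)$ in compact sets. Moreover, $L$ is jointly lower semicontinuous, hence Borel measurable and bounded below on compact sets. The cost integrals below are therefore defined, with values in $(-\infty,+\infty]$.

**Theorem 2.2** *Under these hypotheses, $J$ attains a finite minimum over the admissible triplets at some $[u^*,z^*,y^*]\in L^\infty([0,T];U)\times W^{1,\infty}([0,T];\mathbb R^N)\times C[0,T]$.*

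**Proof.** Let $\mathcal U\subset L^2([0,T];\mathbb R^m)$ be the set of measurable controls with values in $U$. Put $F(z,u)(t)=f(t,z(t),W(g\circ z)(t),u(t))$. Since $U$ is bounded, (2.4) holds for $F(\cdot,u)$ with one constant $c$ for all $u\in\mathcal U$.

*The state.* For an admissible triplet, put $\mu(t)=1+\max_{[0,t]}|z|$. Apply (2.4) to the stopped function $z(\min\{\cdot,t\})$. By causality, $|z'|\le c\mu(t)$ a.e. in $[0,t]$, so

$$\mu(t)\le\mu(s)+c(t-s)\mu(t),\qquad 0\le s\le t\le T.$$

Thus $\mu$ at most doubles on any interval of length at most $1/(2c)$. It follows that $z$, $z'$ and $y$ are bounded independently of the triplet.

In particular, the infimum $d$ of $J$ is greater than $-\infty$. Theorem 2.1, applied with a constant control, gives an admissible triplet of finite cost, so $d<+\infty$. By the Arzelà–Ascoli theorem, there is a minimizing sequence $[u_n,z_n,y_n]$ with $z_n\to z^*$ in $X$. Then $y_n\to y^*:=W(g\circ z^*)$ uniformly.

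*The control.* Keeping $z^*$ and $y^*$ fixed, define for $u\in\mathcal U$

$$D(u)=\max_{t\in[0,T]}\Big|z^*(t)-z_0-\int_0^tF(z^*,u)(s)\,ds\Big|,\qquad I(u)=J(u,z^*,y^*).$$

The equation for $z_n$ and the uniform continuity of $f$ on compact sets give

$$D(u_n)\le\|z^*-z_n\|+T\|F(z_n,u_n)-F(z^*,u_n)\|\to0,$$

and (2.8) gives $I(u_n)\to d$. Hence the bounded, decreasing sets

$$C_k=\{u\in\mathcal U:\ D(u)\le1/k,\ I(u)\le d+1/k\},\qquad k\ge1,$$

are nonempty. They are convex, by (2.7) and the convexity of $U$ and of $L(y,z,\cdot)$. They are also closed in $L^2$. Indeed, $\mathcal U$ is closed, $D$ is Lipschitz by (2.7), and $I$ is lower semicontinuous by Fatou's lemma applied to a.e. convergent subsequences.

Let $v_k$ be the element of least $L^2$ norm in $C_k$. The numbers $\|v_k\|_2$ are nondecreasing and bounded. For $l\ge k$ we have $(v_k+v_l)/2\in C_k$, so the parallelogram law yields

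$$\|v_l-v_k\|_2^2\le2\|v_l\|_2^2-2\|v_k\|_2^2.$$

Thus $(v_k)$ is a Cauchy sequence, and its limit $u^*$ lies in every $C_k$. Now $D(u^*)=0$ says that $[u^*,z^*,y^*]$ is admissible, and $I(u^*)\le d$ says that it is optimal. $\square$

## 3 Discretization

Theorem 3.3 of [7] asserts that, under the same hypotheses, limits of optimal solutions of the discretized problems are optimal for (1.1)–(1.5). This fails in general, because Euler's method may miss the optimal state. In [7] the discrete problem uses the implicit scheme, while the polygons in formula (3.7) are written in explicit form. The following example covers both.

Take $N=m=1$, $U=\{0\}$, $g=0$, $W$ the identity, $z_0=0$, and

$$f(t,z)=2t+4\sqrt{|z-t^2|},\qquad L(y,z,u)=z^2. \tag{3.1}$$

All hypotheses of Section 2 hold, and $W$ is rate-independent.

**Proposition 3.1** *For these data, no uniform limit of implicit or explicit Euler polygons, on equidistant grids of step $h\to0$, is an optimal state.*

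**Proof.** The solution $z(t)=t^2$ has cost $T^5/5$. Let $z_i$ be the Euler values at $t_i=ih$, and put $x_i=z_i-t_i^2$, so that $x_0=0$.

The implicit scheme $z_{i+1}=z_i+hf(t_{i+1},z_{i+1})$ becomes

$$x_{i+1}=x_i+h^2+4h\sqrt{|x_{i+1}|}.$$

Every solution of it is increasing, and therefore $x_{i+1}\ge(\sqrt{x_i}+h)^2$ for all $i$.

The explicit scheme $z_{i+1}=z_i+hf(t_i,z_i)$ becomes

$$x_{i+1}=x_i-h^2+4h\sqrt{|x_i|}.$$

Here $x_1=-h^2$, $x_2=2h^2$, and $x_{i+1}\ge(\sqrt{x_i}+h)^2$ whenever $x_i\ge h^2$.

In both cases $x_i\ge(t_i-h)^2$ for $i\ge2$. Any limit $\hat z$ of the polygons thus satisfies $\hat z(t)\ge2t^2$, and its cost is at least $4T^5/5$. $\square$

**Remark.** The example adapts Peano's classical example of nonuniqueness (see [6]). It also explains why the proof of Theorem 2.2 estimates the admissible states directly: they need not all be limits of the polygons (2.5).
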